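# Regions of Attraction of First-Order Lossy Power Systems: Sharp Dependence on the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For lossless first-order power networks, Zhu and Hill found a ball of line-angle deviations that lies in the region of attraction and whose Euclidean radius does not depend on the number $n$ of buses. We determine what remains of this estimate when the lines have a common resistance-to-reactance ratio $0<\rho\le1$. For unit line weights and damping coefficients, the worst-case radius at the unloaded operating point is, up to absolute constants,
$$\min\{1,\ \rho^{-3/4}n^{-1/4}\sqrt{\log n}\}.$$
In this setting a size-independent radius therefore survives exactly when $\rho=O((\log^2n/n)^{1/3})$, although the linearization does not depend on $\rho$. The lower bound comes from a new synchronization criterion, which also has a form for non-uniform networks. The upper bound comes from an explicit tree in which one line slips. If $\rho$ is fixed and equilibrium line angles up to a fixed $\vartheta\in(0,\pi/2-\arctan\rho)$ are allowed, the worst-case radius is asymptotic to $(\pi-2\vartheta-2\arctan\rho)/\sqrt n$.

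## I. Introduction

A power system survives a fault if its state at the clearing time lies in the region of attraction of the operating point. Direct methods replace this region by a set that is easy to test. For large networks, it matters whether that set shrinks as buses are added.

Zhu and Hill [1] studied the first-order model of droop-controlled microgrids and non-uniform Kuramoto oscillators. They measured a perturbation by the Euclidean norm of the angle deviations across the physical lines. For lossless networks, their Theorem 6.2 gives a radius of attraction in this norm that depends only on the largest equilibrium line angle and on the ratio of the extreme line weights. Their Remark 2.2 brings lossy lines into the model by treating the losses as part of the injection, but the radius is established only without losses. It is natural to ask whether it extends to lossy lines, at least when the losses are small.

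Losses are a classical obstacle to energy functions [2], [3]. The constructions in [3], [4] apply when the conductances of a given system are small enough. For the first-order model, Dörfler and Bullo [5] obtained explicit conditions with losses, using arc contraction and a quadratic function of all pairwise angle differences. Delabays and Bullo [6] proved semicontraction on sets where the line angles lie below a threshold determined by the algebraic connectivity; these sets need not be invariant. In the norm of [1], the best estimate known to us that holds on all graphs for a fixed loss ratio is the arc argument. It gives a radius of order $n^{-1/2}$ (Lemma 2.1).

Related mechanisms are known for oscillator lattices. Non-odd coupling produces transport and boundary layers in chains [7], and its long-wave limit is a viscous Hamilton–Jacobi equation [8]. Lauter, Mitra and Marquardt [9] observed sudden desynchronization in simulations of noisy lattices of this type. These works do not determine worst-case regions of attraction.

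This paper makes three contributions, all for a common loss ratio $0<\rho\le1$. First, we prove a criterion for the unloaded operating point of any connected network (Theorem 3.1). With unit weights and damping and fixed $\rho$, it raises the guaranteed radius from order $n^{-1/2}$ to order $n^{-1/4}\sqrt{\log n}$. Second, we construct trees showing that, for unit weights and damping, the criterion is optimal up to an absolute constant for all $n$ and $\rho$ (Theorem 4.1 and Corollary 4.1). Thus the size-independent estimate of [1] does not extend to any fixed positive loss ratio. Third, for fixed positive loss and loading, we show that the arc argument is asymptotically optimal, including its constant (Theorem 5.1). These are scaling laws; the absolute constants are not optimized for numerical use.

Several tools are borrowed from parabolic equations. The criterion uses graph versions of Nash's entropy estimate [10], of Lipschitz truncation [11], and of the nonlinear adjoint method of Evans [12], [13]. The analysis of the tree combines a Cole–Hopf type substitution with Kaplan's test-function method [14].

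Section II formulates the problem, and Section III proves the criterion. Section IV gives the matching example. Section V treats loaded networks, and Section VI concludes. Two lemmas are proved in the Appendix.

***Notations.*** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, with $n\ge2$ nodes and incidence matrix $B$. A sum over $e=(i,j)$ counts each line once, with a fixed orientation. For a vector $y$, $\|y\|$ and $\|y\|_\infty$ are the Euclidean and maximum norms, and $\operatorname{osc}y=\max_iy_i-\min_iy_i$. Logarithms are natural, and $\operatorname{sinc}x=\sin x/x$. We write
$$\Lambda(n,\rho)=\min\Big\{1,\Big(\frac{\log^2n}{\rho^3n}\Big)^{1/4}\Big\}.$$

## II. System Model and Problem Formulation

With constant voltage magnitudes and a common resistance-to-reactance ratio $\rho\in(0,1]$, the lossy model of [1, Remark 2.2] is
$$d_i\dot\theta_i=p_i-\sum_{j}a_{ij}h(\theta_i-\theta_j),\qquad h(x)=\sin x+\rho(1-\cos x).\tag{1}$$
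Here $d_i>0$, the injections $p_i$ are constant, and $a_{ij}=a_{ji}$ is positive on lines and zero otherwise. With $\alpha=\arctan\rho$ we have $h(x)=\rho+\sqrt{1+\rho^2}\sin(x-\alpha)$. Hence (1) is also the Kuramoto–Sakaguchi model in the form used in [6]. For $|x|\le1/4$,
$$\cos x\ge0.96,\quad h'(x)\ge0.7,\quad 0.86\le \frac{h(x)}x\le1.125,\quad 1-\cos x\ge \frac{x^2}3.\tag{2}$$

Let $\theta^o$ be an equilibrium. Put $\delta=\theta-\theta^o\in\mathbb R^n$ and $\bar\delta_l=\|B^T\theta^o\|_\infty$, and let $\mathbb E$ be the subspace of constant vectors. The operating point is *unloaded* if $\bar\delta_l=0$, in which case $p=0$. A network is *homogeneous* if all line weights and all $d_i$ equal one.

**Definition 2.1 (Radius of Attraction).** The radius of attraction of $\theta^o$ is the supremum of those $r$ for which every solution with $\|B^T\delta(0)\|<r$ converges to $\mathbb E$. The number $r_n(\rho,\vartheta)$ is the infimum of this radius over all homogeneous networks with $n$ buses and all operating points with $\bar\delta_l\le\vartheta$.

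For the lossless model, [1, Theorem 6.2] gives $\inf_nr_n(0,\vartheta)>0$ whenever $\vartheta<\pi/2$. Our objective is to determine $r_n(\rho,\vartheta)$ for $\rho>0$.

We use three standard facts.

- *Consensus* [15]. Let $\dot y_i=\sum_jc_{ij}(t)(y_j-y_i)$, with continuous $c_{ij}\ge0$ supported on the lines. Then $\max y$ does not increase and $\min y$ does not decrease. If the coefficients of all adjacent ordered pairs stay between two positive constants, then $\operatorname{osc}y\to0$.
- *Invariance* [16]. A box is positively invariant for a Lipschitz vector field that does not point outward on any face.
- *Comparison* [17]. In a convex region where a system is cooperative, a solution that starts below a supersolution stays below it, and likewise above a subsolution.

The following lemma is the usual arc argument (cf. [5]), written for $\delta$.

**Lemma 2.1.** Suppose $\bar\delta_l\le\vartheta<\pi/2-\alpha$, and put $\Omega=\pi-2\vartheta-2\alpha$. Every solution with $\operatorname{osc}\delta(0)<\Omega$ converges to $\mathbb E$. In particular, the radius of attraction is at least $\Omega/\sqrt{n-1}$.

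**Proof:** For $|s|\le\vartheta$,
$$\frac{h(s+x)-h(s)}{x}=\sqrt{1+\rho^2}\,\operatorname{sinc}(x/2)\cos(s-\alpha+x/2).$$
This lies between two positive constants when $x$ ranges over a compact subset of $(-\Omega,\Omega)$, so the consensus fact applies. The Cauchy–Schwarz inequality along a path gives $\operatorname{osc}\delta\le\sqrt{n-1}\,\|B^T\delta\|$. ∎

**Remark 2.1.** Under the assumption of Lemma 2.1, the radius is unchanged if convergence is understood modulo $2\pi$. By the lemma and continuous dependence, the basins of the distinct sets $\mathbb E+2\pi\mathbf k$, $\mathbf k\in\mathbb Z^n$, are open. They are also disjoint. If they cover the connected set $\{\|B^T\delta\|<r\}$, then the basin of $\mathbb E$ alone covers it.

## III. Regional Stability Analysis Without Load

In this section $\bar\delta_l=0$, while the weights and damping coefficients are arbitrary. Define
$$N=\sum_i\frac{d_i}{d_{\min}},\qquad L=\log N,\qquad R^2=\sum_{e=(i,j)}\frac{a_e}{a_{\min}}\big(\delta_i(0)-\delta_j(0)\big)^2.\tag{3}$$
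By rescaling time, we take $a_{\min}=d_{\min}=1$.

### A. Energy Functions

Write $x_{ij}=\delta_i-\delta_j$, $x=(x_e)_{e\in\mathcal E}$ and $v=\dot\delta$. Assume $0<R<1/4$, and let $t_*\in(0,\infty]$ be the first time at which $\|x\|_\infty=1/4$. Put
$$E=\sum_ea_e(1-\cos x_e),\qquad P=\sum_id_iv_i^2,\qquad Q=\sum_ea_e(v_i-v_j)^2,$$
$$\varpi=\|v\|_\infty,\qquad \Psi=E+tP/2.$$
The potential energy $E$ is the Lyapunov function of [1, Theorem 6.2]. With losses it can increase, at a rate controlled by the frequency deviation $\varpi$.

**Lemma 3.1.** For $t\le t_*$ the following statements hold.

A. The function $\varpi$ is nonincreasing.

B. $\sin\|x\|_\infty\le\min\{N\varpi,\sqrt{NP}\}$.

C. $\dot E\le2\rho\varpi E$, and
$$\dot\Psi\le-\tfrac12(P+tQ)+2\rho\varpi\Psi+2\rho^2t\varpi^2E.\tag{4}$$

**Proof:** Differentiating (1) gives
$$d_i\dot v_i=\sum_ja_{ij}h'(x_{ij})(v_j-v_i).\tag{5}$$
Statement A follows from (2) and the consensus fact.

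For B, assume $x\ne0$ and choose adjacent $i,j$ with $x_{ij}=\|x\|_\infty$. Sum $-d_kv_k$ over $S=\{k:\delta_k\ge\delta_i\}$. A line inside $S$ contributes $a_e(h(x_e)+h(-x_e))\ge0$. A line leaving $S$ contributes $a_eh(|x_e|)\ge\sin|x_e|$. Therefore $\sin\|x\|_\infty\le\sum_kd_k|v_k|$, which implies B.

For C, let $F_i=\sum_ja_{ij}\sin x_{ij}$ and $G_i=\sum_ja_{ij}(1-\cos x_{ij})$. Then $F_i=-d_iv_i-\rho G_i$ and $\sum_iG_i=2E$. Hence
$$\dot E=\sum_iF_iv_i\le-P+2\rho\varpi E.$$
By (5),
$$\tfrac12\dot P=-\sum_ea_e\cos x_e\,(v_i-v_j)^2-\rho\sum_iF_iv_i^2\le-0.96\,Q+\rho\varpi P+2\rho^2\varpi^2E.$$
Substitution into $\dot\Psi=\dot E+P/2+t\dot P/2$ gives (4). ∎

By A and B, cohesiveness can never be lost once $\varpi\le1/(5N)$. The next two lemmas bound the decay of $\varpi$ before and after the time
$$t_0=(10\rho R)^{-4}.$$

**Lemma 3.2.** For $0<t\le\min\{t_*,t_0,N^2\}$,
$$\Psi(t)\le R^2,\qquad \varpi(t)\le4Rt^{-3/4}.$$

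**Proof:** See the Appendix. ∎

**Lemma 3.3.** There is an absolute constant $C_0$ with the following property. Suppose $L\ge4$, $t_0\le N^2$, and $t=\tau t_0\le t_*$ with $1\le\tau\le L^3$. If $\|x\|_\infty\le1/L$ on $[t_0,t]$, then
$$\rho t\,\varpi(t)\le C_0(\tau L^5)^{1/8}.$$

**Proof:** See the Appendix. ∎

### B. Synchronization Criterion

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Consider (1) at the unloaded operating point, with $0<\rho\le1$ and $N,R$ as in (3). If
$$R\le c\,\Lambda(N,\rho),\tag{6}$$
then the following statements hold.

A. (Phase Cohesiveness) $\|B^T\delta(t)\|_\infty<1/4$ for all $t\ge0$.

B. (Attraction) $\delta(t)$ converges to $\mathbb E$.

In particular, the radius of attraction is at least $c\,\Lambda(N,\rho)\sqrt{a_{\min}/a_{\max}}$.

**Proof:** The case $R=0$ is trivial. Fix $\kappa\in(0,1]$ with $C_0\kappa^{1/8}\le1/320$. We will choose a large absolute constant $N_0$, and then a small $c\le1/20$. Condition (6) gives
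$$R\le c,\qquad \rho^3R^4\le c^4L^2/N.\tag{7}$$

Suppose that $t_*<\infty$. Since $\sin(1/4)>1/5$, statements A and B of Lemma 3.1 give
$$N\varpi(t)>1/5\qquad\text{for all }t\le t_*.\tag{8}$$
On the interval of Lemma 3.2 we have $\|x\|_\infty^2\le3E\le3R^2<1/16$. Hence $t_*>\min\{t_0,N^2\}$.

If $N^2\le t_0$, then $N\varpi(N^2)\le4R\le1/5$, contradicting (8). Thus $t_0<\min\{t_*,N^2\}$, and
$$N\varpi(t_0)\le4000N\rho^3R^4\le4000c^4L^2.$$
For $N\le N_0$, this contradicts (8) once $c$ is small.

Now let $N>N_0$, where $N_0$ is large enough that $L>4$ and $\kappa L^3\ge1$. Put $T=\kappa L^3t_0$. We claim that $\|x\|_\infty<1/L$ on $[t_0,T]$.

By (7), $\rho^4R^6\le(\rho^3R^4)^{4/3}\le(L^2/N)^{4/3}$. For $t_0\le t\le t_*$, Lemma 3.1.B therefore yields
$$\sin^2\|x(t)\|_\infty\le\frac{2N\Psi(t)}{t_0}\le2\cdot10^4\,N^{-1/3}L^{8/3}\,\frac{\Psi(t)}{R^2}.\tag{9}$$
Since $\Psi(t_0)\le R^2$, the claim holds at $t_0$ when $N_0$ is large.

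Suppose $\|x\|_\infty\le1/L$ on $[t_0,t]$ for some $t\le T$; then $t<t_*$. For $s\in[t_0,t]$, Lemma 3.3 gives
$$\rho s\,\varpi(s)\le\frac L{320},\qquad \Gamma(s):=\int_{t_0}^s2\rho\varpi\le16C_0\kappa^{1/8}L\le\frac L{20}.\tag{10}$$
By Lemma 3.1.C, $E\le R^2e^{\Gamma}$ and
$$\frac d{ds}\big(e^{-\Gamma}\Psi\big)\le2\rho^2s\varpi^2R^2\le\frac{L}{320}R^2\,\dot\Gamma.$$
Consequently $\Psi(t)\le R^2N^{1/20}(1+L^2)$. For large $N_0$, inequality (9) now gives $\|x(t)\|_\infty<1/L$. The claim follows by continuity.

Thus $T<t_*$, and (10) and (7) give
$$N\varpi(T)\le\frac{NL}{\rho T}=\frac{10^4N\rho^3R^4}{\kappa L^2}\le\frac{10^4c^4}{\kappa}.$$
For small $c$ this contradicts (8), which proves A.

By A and (2), $\delta$ solves a consensus system with coefficients $a_{ij}h(x_{ij})/(d_ix_{ij})$, which stay between two positive constants. This proves B. ∎

## IV. A Matching Limit on the Region of Attraction

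The mechanism behind the example is as follows. A small angle gradient along a long feeder dissipates power in every line, which lowers the feeder's frequency. A large area attached by one tie line can follow this change only by exporting power in proportion to its size. A small gradient can therefore overload the tie line.

**Theorem 4.1.** There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and $n^{-1/3}\le\rho\le1$, there are an unloaded homogeneous tree with $n$ buses and an initial state satisfying
$$\|B^T\delta(0)\|\le72\,\rho^{-3/4}n^{-1/4}\sqrt{\log n}$$
such that the angle across one line exceeds $\pi$ at all sufficiently large times.

**Proof:** Set
$$\lambda=\sqrt{180\rho/n},\qquad M=\big\lceil\lambda^{-1}\log(100/\lambda^2)\big\rceil,\qquad m=n-2-12M.$$
For large $n_0$, uniformly in the stated range of $\rho$,
$$\lambda\le\tfrac14,\qquad 4\lambda/\rho\le\tfrac1{14},\qquad M\le2\lambda^{-1}\log n,\qquad m\ge n/2\ge12.$$

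The tree has a hub $a$ with $m$ leaves. A tie line joins $a$ to a bus $0$, from which twelve disjoint paths of $M$ lines start. Initially the hub, its leaves and bus $0$ have angle zero, and the $j$th bus of each path has angle $-4\lambda j/\rho$. Then
$$\|B^T\delta(0)\|^2=192M\lambda^2/\rho^2\le384\,\lambda\rho^{-2}\log n,$$
which gives the stated bound.

By symmetry, the leaves of the hub keep a common angle $\delta_b$, and the $j$th buses of the paths keep a common angle $\delta_j$. Put $y=\delta_a-\delta_b$, $z=\delta_a-\delta_0$, $x_j=\delta_{j-1}-\delta_j$ and $x_{M+1}=0$. The equations are
$$\begin{aligned}\dot\delta_b&=-h(-y),&\dot\delta_a&=-h(z)-mh(y),\\ \dot\delta_0&=-h(-z)-12h(x_1),&\dot\delta_j&=-h(-x_j)-h(x_{j+1})\quad(1\le j\le M).\end{aligned}$$
Let $H=\rho+\sqrt{1+\rho^2}=\max|h|$, so that $1<H<2.42$.

*Step 1: the paths stay cohesive.* By (2), there is $\eta\in[1/14,1/4]$ with
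$$h(\eta)-11h(-\eta)=H.\tag{11}$$
The box $|x_j|\le\eta$, $1\le j\le M$, contains the initial state. For $j\ge2$,
$$\dot x_j=[h(-x_j)-h(-x_{j-1})]+[h(x_{j+1})-h(x_j)],$$
and this does not point outward on the faces $x_j=\pm\eta$. Also
$$\dot x_1=-h(-z)-12h(x_1)+h(-x_1)+h(x_2).$$
By (11), this is nonnegative on the face $x_1=-\eta$. On the face $x_1=\eta$ it is at most $-10(h(\eta)+h(-\eta))\le0$. Hence the box is invariant, whatever $z$ does.

*Step 2: the hub moves slowly.* We have $\dot y=-h(z)-mh(y)+h(-y)$. By (2), the interval $|y|\le3/m$ is invariant. Consequently $|\dot\delta_b|\le4/m$ and $|\dot z|\le12$. Moreover,
$$\ddot\delta_a=-h'(z)\dot z-mh'(y)(\dot\delta_a-\dot\delta_b),\qquad\dot\delta_a(0)=0,$$
where $|h'(z)\dot z|\le17$ and $h'(y)\ge0.7$. It follows that
$$|\dot\delta_a|\le30/m\le60/n.\tag{12}$$

*Step 3: a slip cannot be undone.* Let $z_*=3\pi/2-\alpha\in(\pi,5)$, so that $h(-z_*)=H$. At $z=z_*$, equations (11) and (12) give
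$$\dot z=\dot\delta_a+H+12h(x_1)\ge2\rho(1-\cos\eta)-60/n.$$
This is positive for large $n_0$. It therefore suffices to show that $z$ reaches $z_*$.

*Step 4: a slip occurs.* Suppose that $z<z_*$ for all $t$. Define
$$q_j=\exp(-\rho\delta_j/2-\lambda j),\qquad Y=\frac{q_0}{12}+\sum_{j=1}^Mq_j.$$
By (12), $\delta_0\ge-5-60t/n$, and hence
$$q_0(t)\le13\,e^{\lambda^2t/6}.\tag{13}$$
Differentiation gives
$$\dot Y=\frac\rho{24}q_0h(-z)+\sum_{j=1}^MW_j,\qquad W_j=\frac\rho2\big[q_{j-1}h(x_j)+q_jh(-x_j)\big].$$
Fix $j$ and put $u=\rho x_j/2$, so that $q_j/q_{j-1}=e^{u-\lambda}$. Then
$$\begin{aligned}\frac{W_j+\lambda(q_{j-1}-q_j)}{q_{j-1}+q_j}&=\tanh\Big(\frac{\lambda-u}2\Big)\Big(\lambda+\frac\rho2\sin x_j\Big)+\frac{\rho^2}2(1-\cos x_j)\\&=\frac{c_1}2(\lambda-u)(\lambda+c_2u)+c_3u^2.\end{aligned}$$
Here $c_1,c_2,c_3\in[0.98,1]$, because $|x_j|\le1/4$ and $|\lambda-u|/2\le3/16$. The last expression is at least
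$$0.49\lambda^2-0.01\lambda|u|+0.48u^2\ge\lambda^2/3.$$
The terms $\lambda(q_{j-1}-q_j)$ telescope, and $\lambda+H/24<1$. Therefore
$$\dot Y\ge\frac{\lambda^2}3Y-q_0.$$
Since $Y(0)\ge q_M(0)=e^{\lambda M}\ge100/\lambda^2$, inequality (13) yields
$$e^{-\lambda^2t/3}Y(t)\ge Y(0)-78/\lambda^2\ge22/\lambda^2.$$
On the other hand, Step 1 gives $q_j\le e\,q_{j-1}$, so $Y\le(M+1)e^Mq_0=O(e^{\lambda^2t/6})$. The two bounds contradict each other as $t\to\infty$. ∎

**Corollary 4.1.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $0<\rho\le1$,
$$c\,\Lambda(n,\rho)\le r_n(\rho,0)\le C\,\Lambda(n,\rho).$$
The same bounds hold if the infimum is restricted to trees. For a sequence $\rho_n\in(0,1]$, one has $\inf_nr_n(\rho_n,0)>0$ if and only if $\rho_n=O((\log^2n/n)^{1/3})$.

**Proof:** The lower bound is Theorem 3.1 with $N=n$. Theorem 4.1 gives the upper bound by a multiple of the second term in $\Lambda$ when $n\ge n_0$ and $\rho\ge n^{-1/3}$. In the remaining range, $\Lambda$ is bounded below by an absolute constant. It thus suffices to note that $r_n\le2\pi$ always holds: displacing the end bus of a path by $2\pi$ gives an equilibrium outside $\mathbb E$. ∎

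**Remark 4.1.** Theorem 4.1 limits every region-parametrized Lyapunov function in the sense of [1, Definition 4.1]. Suppose a function of $B^T\delta$ lies between $\underline\alpha\|B^T\delta\|^2$ and $\bar\alpha\|B^T\delta\|^2$ and has negative derivative for $0<\|B^T\delta\|\le\gamma$. It then certifies the radius $\gamma\sqrt{\underline\alpha/\bar\alpha}$. On the trees above, necessarily
$$\frac{\bar\alpha}{\underline\alpha}\ge\frac{\gamma^2\rho^{3/2}\sqrt n}{72^2\log n}.$$
This obstruction is nonlinear. Since $h'(0)=1$, the linearization is the same symmetric Laplacian system as in the lossless case.

## V. Extension to the Loaded Case

When a lossy line carries power, its two ends respond with different strengths. A loaded feeder then transports angle deviations in one direction. This can move almost the whole oscillation of the initial state onto a single line.

**Theorem 5.1.** Fix $0<\rho\le1$ and $0<\vartheta<\pi/2-\arctan\rho$. Then
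$$\lim_{n\to\infty}\sqrt n\;r_n(\rho,\vartheta)=\Omega=\pi-2\vartheta-2\arctan\rho.$$

**Proof:** Lemma 2.1 gives the lower bound. For the upper bound, put
$$f_\pm(x)=h(\pm\vartheta+x)-h(\pm\vartheta).$$
Then $|f_\pm|<3$, $|f_\pm'|<2$, $f_-'(0)>0$, and $\nu:=f_+'(0)-f_-'(0)=2\rho\sin\vartheta>0$. Choose $\varepsilon_0,b>0$ and $q\in(0,1)$ such that
$$b\le f_-'(s)\le qf_+'(s')-b\qquad\text{for }|s|,|s'|\le\varepsilon_0.\tag{14}$$
Fix $0<\varepsilon\le\min\{\varepsilon_0/5,\Omega/20\}$, and put $\xi_j=\varepsilon(1-q)q^{j-1}$. Choose integers $k,\ell\ge2$ with $kb\xi_1\ge10$ and $kq^\ell\le1$. Below, $n$ is large, and implied constants may depend on all these fixed quantities.

The network has two sides, whose roots are joined by a tie line.

- On the *short side*, $k$ disjoint paths of $M'=\lfloor\sqrt n\rfloor$ lines start at the root.
- On the *long side*, $k$ internally disjoint paths of $\ell$ lines join the root to a junction. A single path continues from the junction to depth $M$.

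We choose $M=n-O(\sqrt n)$ so that there are exactly $n$ buses. On each side, $\theta^o$ decreases by $\vartheta$ per unit of depth. The long root leads the short root by $\vartheta$. The injections are those that make $\theta^o$ an equilibrium.

We consider solutions that depend only on the side and on the depth $j$. On either side, write $x_j=\delta_{j-1}-\delta_j$. Then
$$\dot\delta_j=-k_j^+f_+(x_{j+1})-k_j^-f_-(-x_j)+u\,\mathbf 1_{j=0}.\tag{15}$$
Here $k_j^\pm$ is the number of neighbours that a bus at depth $j$ has at depth $j\pm1$. The input $u$ from the tie line satisfies $|u|<3$. For a given input, (15) is cooperative while all $|x_j|\le\varepsilon_0$.

Choose $\phi\in C^2([0,\infty))$ with
$$\phi(0)=0,\qquad \phi=\Omega+8\varepsilon\ \text{ on }[1,\infty),\qquad \int_0^1\phi'^2\le(\Omega+9\varepsilon)^2.$$
Start from $\delta=0$ on the short side and $\delta_j=\phi(j/M)$ on the long side. Then
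$$\|B^T\delta(0)\|^2\le(\Omega+9\varepsilon)^2/M+O(M^{-2}).\tag{16}$$
Put $T=M/\nu$ and $T_1=\exp(n^{2/3})$.

*Step 1: the short side is nearly rigid.* The box $|x_j|\le\xi_j$ is invariant on this side. Indeed, on the face $x_1=\xi_1$ we have $\dot x_1\le9-kb\xi_1<0$. On the face $x_j=\xi_j$ with $j\ge2$, (14) gives
$$\dot x_j\le-[f_+(\xi_j)-f_+(\xi_{j+1})]+[f_-(-\xi_j)-f_-(-\xi_{j-1})]\le-b(\xi_{j-1}-\xi_j).$$
The opposite faces are treated in the same way.

Thus the oscillation on the short side never exceeds $\varepsilon$, and its terminal buses move with speed at most $2\xi_{M'}$. Since $\xi_{M'}T\to0$, all its deviations lie in $[-2\varepsilon,2\varepsilon]$ at time $T$.

*Step 2: the long side transports the profile.* Let $\Phi_j(t)=\phi((j+\nu t)/M)$. By Taylor's formula, $\Phi$ satisfies (15) with $u=0$ up to a residual. This residual is $O(M^{-1})$ for $j\in\{0,\ell\}$ and $O(M^{-2})$ for all other $j$; at $j=M$ we use that $\phi'=0$ on $[1,\infty)$. It vanishes for $t\ge T$.

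Define $\psi_M=0$, and let $\psi_{j-1}-\psi_j$ equal $\xi_j$ for $j\le\ell$ and $k\xi_j$ for $j>\ell$. Then $0\le\psi_j\le2\varepsilon$. By (14), adding $\psi$ to $\Phi$ changes the right side of (15) by at most
$$-10\quad(j=0),\qquad -b\xi_j\quad(0<j<M),\qquad 2k\xi_M\quad(j=M).$$
Subtracting $\psi$ gives the opposite inequalities. For large $n$, these changes absorb the input and the residuals at $j=0,\ell$. Hence, for a suitable constant $K$,
$$\Phi_j(t)\pm\big(\psi_j+K M^{-2}\min\{t,T\}+2k\xi_Mt\big)$$
are a supersolution and a subsolution.

The last two terms tend to zero uniformly on $[0,T_1]$. Every state between the two barriers then has $|x_j|\le4\varepsilon+o(1)<\varepsilon_0$. By continuity, comparison applies on all of $[0,T_1]$. On $[T,T_1]$, every deviation on the long side is therefore within $3\varepsilon$ of $\Omega+8\varepsilon$.

*Step 3: the tie line slips.* Let $z$ be the deviation of the long root minus that of the short root. Steps 1 and 2 give $z(T)\in[\Omega+3\varepsilon,\Omega+13\varepsilon]$. The input to the short side is
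$$u=-f_-(-z)=2\sqrt{1+\rho^2}\,\sin(z/2)\cos(\vartheta+\alpha+z/2).$$
There is $u_0>0$ such that $u\le-u_0$ for $z\in J:=[\Omega+\varepsilon,2\pi-\varepsilon]$.

Put
$$\zeta_j=\min\{\varepsilon,u_0/(4k)\}\,(b/4)^{j-1},\qquad\chi_j=\zeta_1+\dots+\zeta_j,\qquad\chi_0=0.$$
Evaluate the right side of (15) for the short side at the profile $\chi$, with $u\le-u_0$. It is at most $-u_0/2$ at the root, and at most $2\zeta_{j+1}-b\zeta_j=-b\zeta_j/2$ elsewhere. With $w=b\zeta_{M'}/2=e^{-O(\sqrt n)}$, the function
$$2\varepsilon+\chi_j-w(t-T)$$
is thus a supersolution as long as $z\in J$.

During that time, and up to $T_1$, we obtain $z(t)\ge\Omega+3\varepsilon+w(t-T)$. Since $w(T_1-T)\to\infty$, the variable $z$ reaches $2\pi-\varepsilon$ before $T_1$.

At that moment, adding $2\pi$ to the short side produces a state with oscillation at most $8\varepsilon<\Omega$. By Lemma 2.1, the original solution converges to a translate of $\mathbb E$ different from $\mathbb E$. Hence (16) gives $\limsup_n\sqrt n\,r_n(\rho,\vartheta)\le\Omega+9\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

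**Remark 5.1.** Lemma 2.1 holds for all weights and damping coefficients. The limit in Theorem 5.1 is therefore unchanged if the infimum is taken over non-uniform networks as well.

## VI. Conclusion

We have determined how far the size-independent region of attraction of [1] extends to homogeneous first-order networks with a common loss ratio. Without load, it persists up to loss ratios of order $(\log^2n/n)^{1/3}$. Beyond that level, the worst-case radius has order $\rho^{-3/4}n^{-1/4}\sqrt{\log n}$. With fixed positive loss and admissible load, the worst-case radius is asymptotically the one given by the arc argument. We have not determined the optimal dependence on non-uniform weights and damping in the unloaded case, or the transition between the two regimes when the load tends to zero with $n$.

## Appendix

**Proof of Lemma 3.2:** Some bus $j$ satisfies $v_j^2\le P/N$. Join it by a simple path to a bus with $|v_i|=\varpi$. Telescoping $v^2$ along this path and using $a_e,d_k\ge1$ gives
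$$\varpi^2\le P/N+2\sqrt{PQ}.$$
With $\mathcal D=P+tQ$ and $0<t\le N^2$, it follows that
$$\varpi^2\le2t^{-1/2}\mathcal D.\tag{17}$$

Initially $\Psi\le R^2/2$. For $t\le t_0$ we have $\rho^2R^2\sqrt t\le1/100$. As long as $\Psi\le R^2$, (17) gives
$$2\rho^2t\varpi^2E\le\mathcal D/25,\qquad 2\rho\varpi\Psi\le\mathcal D/8+16\rho^2R^4t^{-1/2}.$$
Integration of (4) yields
$$\Psi(t)+\frac14\int_0^t\mathcal D\le\frac{R^2}2+32\rho^2R^4\sqrt t\le0.82R^2.$$
By continuity, this holds on the whole interval in the lemma. Since $\varpi$ is nonincreasing, (17) now gives
$$\tfrac23t^{3/2}\varpi(t)^2\le\int_0^t\sqrt s\,\varpi(s)^2ds\le2\int_0^t\mathcal D\le8R^2.$$
Hence $\varpi(t)\le4Rt^{-3/4}$. ∎

**Proof of Lemma 3.3:** Lemma 3.2 gives $\rho t_0\varpi(t_0)\le0.4$. By monotonicity of $\varpi$, this settles the case $\tau\le2$. Assume $\tau\ge2$ and fix a bus $i_0$. Integrals below are over $s\in[t_0,t]$, and $C$ denotes absolute constants.

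*Step 1: two adjoint flows.* Consider the time-dependent operator
$$(\mathcal Lg)_i=\frac1{d_i}\sum_ja_{ij}(\sigma_{ij}+\omega_{ij})(g_j-g_i)$$
for two choices of coefficients:
$$\text{(I)}\ \ \sigma_{ij}=\cos x_{ij},\ \ \omega_{ij}=\rho\sin x_{ij};\qquad\qquad\text{(II)}\ \ \sigma_{ij}=\operatorname{sinc}x_{ij},\ \ \omega_{ij}=0.$$
In both cases $\sigma$ is symmetric, $\omega$ is antisymmetric, $0.96\le\sigma\le1$ and $|\omega|\le1/4$.

Let $\mu$ solve $\dot\mu=-\mathcal L^T\mu$, with $\mu(t)$ the unit vector at $i_0$. For $s<t$, $\mu(s)$ is a probability vector with positive entries. Put $m_i=\mu_i/d_i$. For $e=(i,j)$, put
$$w_e=a_e(m_i+m_j),\qquad y_e=\frac{m_i-m_j}{m_i+m_j}.$$
For every differentiable vector $g(s)$,
$$\frac d{ds}\mu^Tg=\mu^T(\dot g-\mathcal Lg)=\mu^T\dot g+\sum_ew_e(\sigma_ey_e+\omega_e)(g_i-g_j).\tag{18}$$
For either choice let $I=\int\sum_ew_ey_e^2$. Using choice (I), define
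$$A=\rho^2\int\sum_ew_ex_e^2,\qquad Z=L+A.$$

*Step 2: entropy.* Take $g=\log m$ in (18). Then $\mu^T\dot g=0$ and $g_i-g_j=2\operatorname{artanh}y_e$. We have
$$2(\sigma y+\omega)\operatorname{artanh}y\ge y^2/2-6\omega^2.$$
Indeed, if $|y|\ge2|\omega|$, the left side is at least $0.92y^2$. Otherwise $|y|<2|\omega|\le1/2$, and the inequality follows from $|y|\le|\operatorname{artanh}y|\le4|y|/3$.

The quantity $\mu^T\log m$ is at most $0$ because $m_i\le1$, and at least $-L$ by Jensen's inequality. Integration therefore gives $I\le2L+12A$ for choice (I), and $I\le2L$ for choice (II). In both cases,
$$I\le12Z,\qquad\int\sum_ew_e(\sigma_ey_e+\omega_e)^2\le26Z.\tag{19}$$

*Step 3: truncation.* Let $f=\delta(t_0)$ and $\gamma_i=\big(\sum_ja_{ij}(f_i-f_j)^2\big)^{1/2}$. By (2) and Lemma 3.2, $\sum_i\gamma_i^2\le6R^2$.

Given $\beta>0$, call a bus *bad* if $\gamma_i>\beta$. Assign length zero to each line that touches a bad bus, and length $|f_i-f_j|$ to every other line. With the resulting path distance, define
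$$g_i=\min_j\{f_j+\operatorname{dist}(i,j)\}.$$
Across each line, $g$ changes by at most the length of that line. Hence
$$\sum_ja_{ij}(g_i-g_j)^2\le\beta^2\qquad\text{for every }i.$$
A simple path uses at most two lines at any bad bus $k$, and $f$ changes by at most $\gamma_k$ across each of them. Therefore
$$0\le f_i-g_i\le2\sum_{k\text{ bad}}\gamma_k\le12R^2/\beta.$$

Since $\sum_im_i\le1$, we have $\sum_ew_e(g_i-g_j)^2\le\beta^2$. Apply (18) to this constant vector $g$, and use (19) and the Cauchy–Schwarz inequality. For both choices,
$$|f_{i_0}-\mu(t_0)^Tf|\le24R^2/\beta+6\beta\sqrt{Zt}=24R(Zt)^{1/4},\tag{20}$$
where we have chosen $\beta=2R(Zt)^{-1/4}$.

*Step 4: a bound on $A$.* For choice (II), $(\dot\delta-\mathcal L\delta)_i=-\rho G_i/d_i\le0$, with $G_i$ as in the proof of Lemma 3.1. Thus (18) and (20) give
$$\delta_{i_0}(t)\le f_{i_0}+24R(Zt)^{1/4}.\tag{21}$$
For choice (I),
$$\frac d{ds}\mu^T\delta=\sum_ew_e\big[y_e(x_e\cos x_e-\sin x_e)+\rho(x_e\sin x_e-1+\cos x_e)\big].$$
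For $|x|\le1/L\le1/4$, we have
$$|x\cos x-\sin x|\le\frac{|x|}{3L^2},\qquad x\sin x-1+\cos x\ge \frac{x^2}3.$$
Consequently
$$\delta_{i_0}(t)-\mu(t_0)^Tf\ge\frac1{3\rho}\big(A-L^{-2}\sqrt{IA}\big).$$
Combine this with (19)–(21), and use $\rho Rt^{1/4}=\tau^{1/4}/10$. The result is
$$A\le15(\tau Z)^{1/4}+4Z/L^2.$$
Since $L\ge4$, the last term is at most $1+A/4$. Hence $A\le22(\tau Z)^{1/4}$.

If $A\ge L$, this gives $A\le22(2L^3A)^{1/4}$, so $A\le CL$. In every case, therefore,
$$Z\le CL,\qquad A\le C(\tau L)^{1/4}.\tag{22}$$

*Step 5: the frequency.* For choice (I), equation (5) reads $\dot v=\mathcal Lv$. By (18), $\mu^Tv$ is constant. Thus, for every $s\in[t_0,t)$,
$$v_{i_0}(t)=\mu^Tv=-\sum_ew_e\big[y_e\sin x_e+\rho(1-\cos x_e)\big].$$
Integrating over $[t_0,t]$ and using (19) and (22), we obtain
$$\rho(t-t_0)|v_{i_0}(t)|\le\sqrt{IA}+A/2\le4\sqrt{ZA}\le C(\tau L^5)^{1/8}.$$
Since $t-t_0\ge t/2$ and $i_0$ was arbitrary, the lemma follows. ∎
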